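\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hP}{\hat{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\grid}{\mathbb{G}}
\newcommand{\ones}{\vec{1}}
\newcommand{\compress}{\texttt{Compress}}
\newcommand{\nested}{\texttt{NestedVI}}
\newcommand{\refine}{\texttt{Refine}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Variance Reduction without Randomness and\\
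Pass--Memory Bounds for Solving Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance reduced value iteration of Sidford, Wang, Wu and Ye uses random samples to solve a discounted Markov decision process (DMDP) with only logarithmically many passes over its transition probabilities. We ask whether an algorithm that cannot store these probabilities needs randomness to use so few passes, and we show that it does not. For a DMDP with $|S|$ states, $|A|$ actions, discount factor $\gamma$ and rewards in $[-M,M]$, streamed in any order, we compute an $\epsilon$-optimal policy deterministically with
\[
O\left(\log|S|\cdot\log\frac{M}{(1-\gamma)\epsilon}\right)\text{ passes}
\qquad\text{and}\qquad
\tO\left(\frac{|S||A|}{1-\gamma}\right)\text{ bits of memory.}
\]
The number of passes is logarithmic in $1/(1-\gamma)$, whereas for value iteration it is linear.

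We also determine what determinism costs when passes are scarcer. With $L\le\log_2|S|$ passes,
\[
\tO\left(|S|^{1/L}\cdot\frac{|S||A|M^2}{(1-\gamma)^3\epsilon^2}\right)
\]
bits suffice. This is $|S|^{1/L}$ times the minimax sample complexity, and we prove that deterministic algorithms cannot avoid the factor $|S|^{1/L}$. The method extends to finite horizon MDPs and to zero-sum stochastic games. Our bounds concern passes and memory only: the algorithms take exponential time.
\end{abstract}

\section{Introduction}

A discounted Markov decision process (DMDP) is a tuple $(S,A,P,r,\gamma)$. Taking action $a\in A$ in state $i\in S$ earns the reward $r_a(i)$ and leads to state $j$ with probability $p_a(i,j)$, and a reward earned $t$ steps from now is multiplied by $\gamma^t$. The task is to find a policy whose expected total reward is within $\epsilon$ of the best possible from every state.

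Nearly all of the input lies in the $|S|^2|A|$ transition probabilities. Value iteration reads them about $1/(1-\gamma)$ times in order to halve its error. Sidford, Wang, Wu and Ye \cite{SWWY18} showed that one reading per halving is enough. They compute the offsets $p_a(i)^\top v$ exactly for a reference vector $v$, and estimate all later changes from $\mathrm{poly}(1/(1-\gamma))$ random transitions per state-action pair, up to logarithmic factors. The samples act as a small summary of $P$ on which the remaining iterations can be run.

Does this summary have to be random? There is a good reason to think so. No small summary is accurate for all value vectors, and the vector on which it must be accurate is the one we are trying to compute. A random sample is likely to suit that vector, whatever it is. A deterministic summary may fail on exactly that vector, and may fail again each time it is rebuilt.

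We study the question in the multi-pass streaming model, in which an algorithm is charged for its passes over $P$ and for the memory it keeps. This model captures the saving made by variance reduction, and it admits unconditional lower bounds.

\subsection{Our Results}

Throughout, $|S|\ge2$, rewards lie in $[-M,M]$, and $0<\epsilon\le M/(1-\gamma)$. The notation $\tO$ hides factors polynomial in $\log(|S||A|)$ and in the bit length of one input number. Our first result is that randomness can be removed at the cost of a factor $\log|S|$ in passes.

\begin{theorem}[High Precision]\label{thm:high}
A deterministic algorithm computes an $\epsilon$-optimal policy and $\epsilon$-optimal values with
\[
\lceil\log_2|S|\rceil\cdot\left\lceil\log_2\frac{2M}{(1-\gamma)\epsilon}\right\rceil\text{ passes}
\qquad\text{and}\qquad
\tO\left(\frac{|S||A|}{1-\gamma}\right)\text{ bits of memory.}
\]
\end{theorem}

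The memory is polynomially smaller than $|S|^2|A|$ whenever $1/(1-\gamma)\le|S|^{1-\Omega(1)}$. At moderate accuracy a randomized algorithm needs only one pass, in which it draws its samples. The next theorem is the deterministic counterpart.

\begin{theorem}[Few Passes]\label{thm:few}
For every integer $1\le L\le\lceil\log_2|S|\rceil$, a deterministic algorithm computes an $\epsilon$-optimal policy and $\epsilon$-optimal values with $L$ passes and
\[
\tO\left(\frac{|S|^{1+1/L}|A|M^2}{(1-\gamma)^3\epsilon^2}\right)\text{ bits of memory.}
\]
\end{theorem}

The exponent $1+1/L$ is optimal, even for very coarse accuracy.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $C$ with the following property. Suppose that $|A|\ge2$, $|S|^{1/L}\ge CL^9\log_2(|S||A|)$, $1/(1-\gamma)\ge2L\log_2|S|$ and $\epsilon\le M/(10(1-\gamma))$. Then every deterministic $L$-pass algorithm that computes an $\epsilon$-optimal policy, or $\epsilon$-optimal values, uses
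\[
\Omega\left(|S|^{1+1/L}|A|\,/\,L^{10}\right)\text{ bits of memory.}
\]
\end{theorem}

The last two theorems match in the following regime. Let $2\le|A|\le\mathrm{poly}(|S|)$, let $1/(1-\gamma)$ be polylogarithmic in $|S|$ and at least $\log_2^2|S|$, let $\epsilon$ be a small constant times $M/(1-\gamma)$, and let input numbers have $\Theta(\log|S|)$ bits. Then:
\begin{itemize}
\item For each constant $L$, the memory needed by deterministic $L$-pass algorithms is $\tilde\Theta(|S|^{1+1/L}|A|)$.
\item With $\tO(|S||A|)$ memory, deterministic algorithms need $\Theta(\log|S|/\log\log|S|)$ passes, while randomized algorithms need one.
\end{itemize}

Our algorithms choose which transitions to keep by exhaustive search. We therefore do not derandomize the nearly linear \emph{running time} of \cite{SWWY18}, and we leave that question open. The lower bound holds regardless of running time.

\subsection{Approach Overview}

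Call a state-action pair a \emph{row} of $P$. Suppose we know a list of $2^m$ candidates for the solution. One deterministic pass can produce a sparse matrix $\hP$ such that, for each candidate, all but $m/k$ rows of $\hP$ are accurate. The number of entries kept per row is proportional to $k$. Initially the list is a grid of all value vectors, so $m=\tO(|S|)$.

A single inaccurate row can ruin the solution, and we cannot tell which rows are inaccurate. However, the solution now has a short description: name the inaccurate rows, give their correct values, and solve the sparse problem with these corrections. The descriptions form a new list whose logarithm is about $m/k$. The next pass only has to serve this shorter list. With $k$ about $|S|^{1/L}$, fewer than one inaccurate row remains after $L$ passes.

This outline has a gap. The corrected sparse problem only approximates the original one, and its error exceeds the error of the rows by a factor $1/(1-\gamma)$. Losing this factor in every pass would be too expensive. We avoid the loss by never asking the lists to contain the true solution. We combine the $L$ sparse matrices into one contraction, in which a later matrix overrules the earlier estimate of a row only if the two clearly disagree. A continuity argument shows that the fixed point of this combined operator is close to all $L$ lists, although the lists were made before the operator was known. Every row is therefore accurate at that fixed point, which is all that we need.

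The lower bound follows the same geometric decrease. The hard DMDP is a tree of degree about $|S|^{1/L}$. If an adversary can still choose the values on one level of the tree, then it can choose them so that most values on the next level remain undetermined for one more pass.

\section{Previous Work}

\paragraph{Deterministic Methods}
Value iteration \cite{Bel57} uses one pass per iteration. Linear programming gives other trade-offs when the rows arrive one at a time, such as about $\sqrt{|S||A|}$ passes with $\tO(|S|^2)$ memory by an interior point method \cite{LSZZZ23}. Graur, Sidford and Tu \cite{GST26} give deterministic and randomized reductions from exact to approximate solution of DMDPs, with running time as the measure. We know of no earlier deterministic algorithm that solves general DMDPs with a polynomial horizon in polylogarithmically many passes and with memory polynomially smaller than the input.

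\paragraph{Sampling-Based Methods}
The minimax number of sampled transitions per row is $\tilde\Theta(M^2(1-\gamma)^{-3}\epsilon^{-2})$ \cite{AMK13,SWWYY18,AKY20,LWCGC20}. Chen, Lu and Zhang \cite{CLZ26} recently attained it for the full range of $\epsilon$ without storing the samples. At high precision, Jin, Karmarkar, Sidford and Wang lowered the number of samples per row in \cite{SWWY18} from $\tO((1-\gamma)^{-3})$ to $\tO((1-\gamma)^{-2})$ \cite{JKSW24}, and studied the trade-off between samples and exact products with $P$ \cite{JKSW25}. Such methods become randomized streaming algorithms if the samples are drawn in advance by reservoir sampling. This is how we obtain their entries in Table~\ref{tab}.

\paragraph{Related Techniques}
Trade-offs of the form $n^{1/L}$ go back to Munro and Paterson \cite{MP80}. The streaming result closest in spirit to ours is that of Assadi, Chen and Khanna \cite{ACK22} on graph coloring, where one deterministic pass is nearly useless and logarithmically many passes recover most of the power of randomness.

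Several of our tools are known. Section~\ref{sec:compress} is the merge-and-halve method for deterministic sampling \cite{CM96,BCEG07}, with a variance-sensitive analysis. Overriding a value and taking a net over the overrides is the absorbing-state device of \cite{AKY20}, which we apply to many rows at once. Combining estimates through nested intervals resembles Lepski's method \cite{Lep90}, and shortening a description by recording only clear disagreements appears in \cite{BH15}. Lemma~\ref{lem:refine} is a form of the total variance argument of \cite{AMK13}. As in \cite{CLZ26}, it uses the invariant $T(v)\le v$ to control the variance under every policy. The lower bound uses round elimination \cite{NW93}, the Gilbert--Varshamov and Johnson bounds, and a multi-valued Sauer lemma \cite{HL95} proved by Pajor's induction \cite{Paj85}.

\paragraph{Summary}
Table~\ref{tab} compares the bounds. The new ingredients are the shrinking lists of candidates, the argument that one fixed point is close to all of them, and the matching adversary.

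\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Deterministic & Passes & Memory\\ \hline
Store the input & yes & $1$ & $|S|^2|A|$\\ \hline
Value iteration & yes & $O(K/(1-\gamma))$ & $|S||A|$\\ \hline
Variance reduction \cite{SWWY18} & no & $O(K)$ & $|S||A|(1-\gamma)^{-3}$\\ \hline
Truncated variance reduction \cite{JKSW24} & no & $O(K)$ & $|S||A|(1-\gamma)^{-2}$\\ \hline
Empirical model \cite{LWCGC20} & no & $1$ & $|S||A|M^2(1-\gamma)^{-3}\epsilon^{-2}$\\ \hline
Theorem~\ref{thm:high} & yes & $O(K\log|S|)$ & $|S||A|(1-\gamma)^{-1}$\\ \hline
Theorem~\ref{thm:few} & yes & $L$ & $|S|^{1+1/L}|A|M^2(1-\gamma)^{-3}\epsilon^{-2}$\\ \hline
Theorem~\ref{thm:lower} (lower bound) & yes & $L$ & $|S|^{1+1/L}|A|$\\ \hline
\end{tabular}
\caption{\textbf{Passes and Memory for an $\epsilon$-Optimal Policy.} Here $K=\log_2\frac{2M}{(1-\gamma)\epsilon}$. Polylogarithmic factors in memory are omitted.}
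\label{tab}
\end{table}

\section{Preliminaries}

Write $n=|S|$ and $N=|S||A|$. For a row $x=(i,a)$ let $r_x=r_a(i)$, and let $P_x$ be the row vector with entries $p_a(i,j)$. For $u\in\R^S$ define
\[
\mu_x(u)=P_xu,\qquad \sigma_x^2(u)=\sum_jP_{xj}\,(u_j-\mu_x(u))^2 .
\]
The same quantities for a stochastic matrix $\hP$ are written $\hat\mu_x(u)$ and $\hat\sigma^2_x(u)$. Inequalities between vectors and functions of vectors are entrywise. Distances and Lipschitz constants refer to $\|\cdot\|_\infty$.

\begin{definition}[Streaming Model]
The parameters $S,A,\gamma,M,\epsilon$ are known in advance. The stream lists the rewards and the nonzero entries $(x,j,P_{xj})$ in an arbitrary order. All input numbers are binary fixed-point numbers of at most $b$ bits, where $b\ge\log_2n$. An algorithm reads the stream once per pass, and its output is determined by its final memory. All working space counts as memory.
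\end{definition}

\begin{definition}[Value Operators]
Let $T(v)_i=\max_a[r_{(i,a)}+\gamma P_{(i,a)}v]$. For a policy $\pi\in A^S$, let $T_\pi(v)_i$ be the same expression with $a=\pi_i$ in place of the maximum. The fixed points of $T$ and $T_\pi$ are $v^*$ and $v_\pi$. Values $v$ are \emph{$\epsilon$-optimal} if $\|v-v^*\|_\infty\le\epsilon$, and $\pi$ is \emph{$\epsilon$-optimal} if $v_\pi$ is.
\end{definition}

\subsection{Value Iteration Facts}

We use the following standard consequences of monotonicity and contraction.

\begin{lemma}[{\cite[Chapter 6]{Put94}}]\label{lem:facts}
Every policy satisfies $v_\pi\le v^*$ and $\|v_\pi\|_\infty\le M/(1-\gamma)$, and some policy attains $v^*$. If $T(v)\le v$ then $v^*\le v$. If $v\le T_\pi(v)$ then $v\le v_\pi$.
\end{lemma}

We also use Hoeffding's inequality in two forms. For independent uniform signs $s_t$ and reals $a_t$, the event $|\sum s_ta_t|>(2\Lambda\sum a_t^2)^{1/2}$ has probability at most $2e^{-\Lambda}$. A sum of $w$ independent $\{0,1\}$ variables exceeds its mean by more than $\delta w$ with probability at most $e^{-2\delta^2w}$.

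\section{DMDP Algorithms}

This section proves Theorems~\ref{thm:high} and~\ref{thm:few} in four steps.
\begin{itemize}
\item Section~\ref{sec:compress}: $\compress$ sparsifies $P$ in one pass while preserving a given family of linear tests.
\item Section~\ref{sec:bad}: a suitable family leaves few inaccurate rows for each vector in a given list.
\item Section~\ref{sec:nested}: $\nested$ shrinks the list until no inaccurate row remains.
\item Section~\ref{sec:policy}: $\refine$ combines $\nested$ with exact offsets to obtain values and a policy.
\end{itemize}

\subsection{Deterministic Sampling}\label{sec:compress}

A \emph{test} is a function $f:(S\times A)\times S\to[-1,1]$, and we write $P(f)=\sum_{x,j}P_{xj}f(x,j)$. Algorithm~\ref{alg:compress} takes a finite family $\cH$ of tests. The family is never stored. It is enumerated whenever it is needed.

\begin{algorithm}[H]
\caption{Deterministic Sampling: $\compress(\cH,\Gamma)$}\label{alg:compress}
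\begin{algorithmic}[1]
\Require A finite nonempty family $\cH$ of tests, and $\Gamma>0$
\State Let $\Lambda=\lceil\ln(8|\cH|)\rceil$ and $B=\lceil4b^2\Lambda N/\Gamma\rceil$
\State Create empty buffers $0,\dots,b$, where an item in buffer $q$ has weight $2^{-q}$
\For{each entry $(x,j,P_{xj})$ and each term $2^{-q}$ in the binary expansion of $P_{xj}$}
\State Put the item $(x,j)$ in buffer $q$
\While{some buffer $q'\ge1$ holds at least $2B+N$ items}
\State Remove from it $B$ disjoint pairs of items, each pair lying in one row
\State Order each pair as $(e_t,e_t')$ so that \eqref{eq:halve} holds, by exhaustive search
\State Put $e_1,\dots,e_B$ in buffer $q'-1$ and discard $e_1',\dots,e_B'$
\EndWhile
\EndFor
\State \Return the matrix $\hP$ whose $(x,j)$ entry is the total weight of the stored items $(x,j)$
\end{algorithmic}
\end{algorithm}

We call an iteration of the while loop a \emph{halving}. The condition it must meet is
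\begin{equation}\label{eq:halve}
\Big|\sum_{t}\big(g(e_t)-g(e_t')\big)\Big|\le2\Big(\Lambda\sum_{t}\big(f(e_t)^2+f(e_t')^2\big)\Big)^{1/2}
\quad\text{for all }f\in\cH,\ g\in\{f,f^2\}.
\end{equation}

\begin{lemma}[Quality and Memory of $\compress$]\label{lem:compress}
$\compress$ makes one pass, holds $O(b(B+N))$ items at any time, and returns a stochastic matrix $\hP$ with
\[
|\hP(f)-P(f)|\le\sqrt{\Gamma\,(P(f^2)+\Gamma)}\qquad\text{for all }f\in\cH .
\]
\end{lemma}

\begin{proof}
A maximal pairing within rows leaves at most $N$ items unpaired, so the $B$ pairs exist. Order them independently at random. Since $(g(e)-g(e'))^2\le2f(e)^2+2f(e')^2$, Hoeffding's inequality shows that \eqref{eq:halve} fails with probability at most $4|\cH|e^{-\Lambda}\le1/2$. Hence the search succeeds. A halving preserves the weight of each row, so $\hP$ is stochastic. Buffer $0$ holds at most $N$ items, and every other buffer holds at most $3B+N$.

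Fix $f\in\cH$. Let $V_q$ be $2^{-q}$ times the sum of $f(e)^2$ over all items $e$ that ever enter buffer $q$, and let $V=\max_qV_q$. The total weight entering buffer $q$ is at most $N$, so this buffer is halved at most $2^qN/(2B)$ times. For $g\in\{f,f^2\}$, each such halving changes the weighted sum of $g$ by $2^{-q}$ times the left side of \eqref{eq:halve}, in absolute value. By Cauchy--Schwarz these absolute changes add up to at most
\[
2^{1-q}\sqrt{\Lambda\cdot\frac{2^qN}{2B}\cdot2^qV_q}=\sqrt{\frac{2\Lambda NV_q}{B}}\le\frac1b\sqrt{\frac{\Gamma V}{2}} .
\]
Over all buffers they add up to at most $\sqrt{\Gamma V/2}$.

Take $g=f^2$. The quantity $V_q$ is at most the sum of three terms: the contribution of the items placed in buffer $q$ directly from the stream, $V_{q+1}$ (with $V_{b+1}=0$), and the absolute changes made by halving buffer $q+1$. Unrolling this gives
\[
V\le P(f^2)+\sqrt{\Gamma V/2}\le P(f^2)+V/2+\Gamma/4 .
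\]
Thus $V\le2P(f^2)+\Gamma/2$. Taking $g=f$ now gives the claim.
\end{proof}

\subsection{Few Inaccurate Rows}\label{sec:bad}

Fix $\kappa,\nu\in(0,1]$ and let $\zeta=\kappa\nu/64$.

\begin{definition}[Accurate Row]
Row $x$ of $\hP$ is \emph{accurate at} $u\in[0,1]^S$ if both $|\hat\mu_x(u)-\mu_x(u)|$ and $|\hat\sigma_x^2(u)-\sigma_x^2(u)|$ are at most $\kappa(\sigma_x^2(u)+\nu)$.
\end{definition}

The next lemma shows that tolerating up to $m$ inaccurate rows divides the cost of a union bound by $m$.

\begin{lemma}[Few Inaccurate Rows]\label{lem:bad}
Let $\cC\subseteq[0,1]^S$ be finite and nonempty, and let $m\ge1$ be an integer. One call to $\compress$, holding
\[
O\left(\frac{b^3N}{\kappa^2\nu}\left(\frac{\log|\cC|}{m}+\log\frac N\zeta\right)\right)
\]
items, returns $\hP$ with the following property. At every $u\in[0,1]^S$ within distance $\zeta$ of $\cC$, fewer than $m$ rows of $\hP$ are inaccurate.
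\end{lemma}

\begin{proof}
Choose $c\in\cC$, a set $X$ of at most $m$ rows, and for each $x\in X$ a sign $s_x$ and a center $t_x\in\zeta\mathbb Z\cap[0,1]$. For every such choice put in $\cH$ the two tests
\[
(x,j)\mapsto s_x(c_j-t_x)\qquad\text{and}\qquad(x,j)\mapsto s_x(c_j-t_x)^2 ,
\]
both set to zero for $x\notin X$. Then $\log|\cH|\le\log|\cC|+O(m\log(N/\zeta))$. Call $\compress$ with $\Gamma=\kappa^2\nu m/64$. Lemma~\ref{lem:compress} gives the stated number of items.

Suppose that $\|u-c\|_\infty\le\zeta$ and that $X$ is a set of $m$ rows inaccurate at $u$. All means and variances below are taken at $u$. Choose each $t_x$ within $\zeta$ of $\mu_x$, and put
\[
d_x=u-\mu_x\ones,\qquad d_x'=c-t_x\ones,\qquad W=\sum_{x\in X}(\sigma_x^2+\nu)\ge\nu m .
\]
Entrywise, $|d_x-d_x'|\le2\zeta$ and $|d_x^2-d_x'^2|\le4\zeta$. For any signs, both tests $f$ satisfy
\[
P(f^2)+\Gamma\le\sum_{x\in X}(\sigma_x^2+4\zeta)+\Gamma\le W .
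\]
Also $\Gamma\le\kappa^2W/64$, so Lemma~\ref{lem:compress} gives $|\hP(f)-P(f)|\le\kappa W/8$. For each of the two tests, choose the signs that make every row's error nonnegative. Replacing $d_x'$ by $d_x$ costs at most $8\zeta m\le\kappa W/8$, and we obtain
\[
\sum_{x\in X}|(\hP_x-P_x)d_x|\le\frac{\kappa W}4,\qquad
\sum_{x\in X}|(\hP_x-P_x)d_x^2|\le\frac{\kappa W}4 .
\]
Now $\hat\mu_x-\mu_x=(\hP_x-P_x)d_x\in[-1,1]$, and $\hat\sigma_x^2-\sigma_x^2=(\hP_x-P_x)d_x^2-(\hat\mu_x-\mu_x)^2$. Therefore
\[
\sum_{x\in X}\max\{|\hat\mu_x-\mu_x|,\,|\hat\sigma^2_x-\sigma^2_x|\}\le\kappa W/2 .
\]
Since every row of $X$ is inaccurate, the same sum exceeds $\kappa W$. This is a contradiction.
\end{proof}

\subsection{Nested Value Iteration}\label{sec:nested}

We now approximately solve $u=F(Pu)$, where $F:[0,1]^{S\times A}\to[0,1]^S$ is any $\gamma$-Lipschitz map. We assume that from the end of the first pass onward, $F$ can be evaluated to any $\tO(1)$ bits of precision in $\tO(N)$ space. We are given $L\le\lceil\log_2n\rceil$ and accuracy parameters $\lambda,\nu\in(0,1]$, which are rationals of $\tO(1)$ bits. Set
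\[
\kappa=\frac{\lambda}{8L},\qquad\zeta=\frac{\kappa\nu}{64},\qquad k=\lceil n^{1/L}\rceil\ge2,\qquad m_\ell=k^{L-\ell}\quad(0\le\ell\le L).
\]
Let $h$ be the largest power of $1/2$ with $h\le(1-\gamma)\zeta/3$, and let $\grid=\{0,h,2h,\dots,1\}$.

Pass $\ell$ produces a matrix $\hP^\ell$, with means $\hat\mu_{\ell,x}$ and variances $\hat\sigma^2_{\ell,x}$. It defines the intervals
\[
I^\ell_x(u)=\big\{y\in\R:\ |y-\hat\mu_{\ell,x}(u)|\le4\ell\kappa\,(\hat\sigma_{\ell,x}^2(u)+\nu)\big\}.
\]
Our estimate $G^\ell(u)$ of $Pu$ after $\ell$ passes is
\begin{equation}\label{eq:G}
G^1_x(u)=\hat\mu_{1,x}(u),\qquad
G^\ell_x(u)=\text{the point of }I^\ell_x(u)\text{ nearest to }G_x^{\ell-1}(u).
\end{equation}
The factor $4\ell$ makes later intervals wider, so that a later matrix leaves a good earlier estimate unchanged.

\begin{lemma}[Nested Estimates]\label{lem:G}
For $1\le\ell\le L$ the following hold on $[0,1]^S$.
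\begin{enumerate}
\item $G^\ell$ is $1$-Lipschitz and its entries lie in $[0,1]$.
\item If row $x$ of $\hP^\ell$ is accurate at $u$, then $|G^\ell_x(u)-\mu_x(u)|\le\lambda(\sigma_x^2(u)+\nu)$.
\item If row $x$ of each of $\hP^\ell,\dots,\hP^L$ is accurate at $u$, then $G^L_x(u)=G_x^\ell(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of an endpoint of $I^\ell_x(u)$ with respect to $u_j$ is
\[
\hP^\ell_{xj}\,\big(1\pm8\ell\kappa\,(u_j-\hat\mu_{\ell,x}(u))\big).
\]
These derivatives are nonnegative because $8\ell\kappa\le1$, and they sum to $1$. So both endpoints are $1$-Lipschitz. For $\ell\ge2$, $G^\ell_x$ is the median of the two endpoints and $G^{\ell-1}_x$, and it lies between $G_x^{\ell-1}$ and $\hat\mu_{\ell,x}$. The first claim follows by induction.

Write $\omega=\sigma_x^2(u)+\nu$ and $J(t)=[\mu_x(u)-t\kappa\omega,\ \mu_x(u)+t\kappa\omega]$. If row $x$ of $\hP^\ell$ is accurate at $u$, then the endpoints of $I_x^\ell(u)$ are within $\kappa\omega+4\ell\kappa\cdot\kappa\omega\le2\kappa\omega$ of those of $J(4\ell)$. Hence
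\[
J(4\ell-2)\subseteq I^\ell_x(u)\subseteq J(4\ell+2).
\]
The second claim follows because $G_x^\ell(u)\in I_x^\ell(u)$ and $(4\ell+2)\kappa\le\lambda$. Under the hypothesis of the third claim, the inclusions give $I_x^\ell(u)\subseteq I_x^{\ell+1}(u)\subseteq\dots\subseteq I_x^L(u)$. So the estimate never moves after pass $\ell$.
\end{proof}

\begin{definition}[Candidates]\label{def:cand}
Let $\cC_0=\grid^S$. For $\ell\ge1$, a scalar $\theta\in[0,1]$, a set $E$ of rows and $z\in[0,1]^E$, define
\[
\Phi^\ell_{\theta,E,z}(u)=\theta F(y),\qquad\text{where }y_x=\begin{cases}z_x&x\in E,\\G^\ell_x(u)&x\notin E.\end{cases}
\]
By Lemma~\ref{lem:G} this is a $\gamma$-contraction of $[0,1]^S$. For every $\theta\in\grid$, every $E$ with $|E|\le2m_\ell$ and every $z\in\grid^E$, the list $\cC_\ell$ contains one point of $[0,1]^S$ within $\zeta/3$ of its fixed point.
\end{definition}

To be specific, we obtain this point by iterating the map $\lceil(1-\gamma)^{-1}\ln(6/\zeta)\rceil$ times from $\vec0$, with rounding error at most $(1-\gamma)\zeta/6$ in each iteration. Note that $\cC_0$ does not depend on $F$, and that $\cC_\ell$ depends only on $F$ and $\hP^1,\dots,\hP^\ell$.

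\begin{algorithm}[H]
\caption{Nested Value Iteration: $\nested(F,L,\lambda,\nu)$}
\begin{algorithmic}[1]
\For{$\ell=1,\dots,L$}
\State In pass $\ell$, compute $\hP^\ell$ by Lemma~\ref{lem:bad} with $\cC=\cC_{\ell-1}$ and $m=m_\ell$
\EndFor
\State By iteration, find $u\in[0,1]^S$ within $\zeta/3$ of the fixed point of $F\circ G^L$
\State \Return $u$ and $y=G^L(u)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Quality of $\nested$]\label{lem:quality}
The output of $\nested$ satisfies
\[
\|u-F(y)\|_\infty\le\lambda\nu\qquad\text{and}\qquad|y_x-\mu_x(u)|\le\lambda(\sigma_x^2(u)+\nu)\quad\text{for every row }x .
\]
\end{lemma}

\begin{proof}
Let $u_\theta$ be the fixed point of $\theta F\circ G^L$. We show by induction on $\theta\in\grid$ that
\begin{equation}\label{eq:close}
u_\theta\text{ is within }2\zeta/3\text{ of each of }\cC_0,\dots,\cC_{L-1}.
\end{equation}
Every point of $[0,1]^S$ is within $h$ of $\cC_0$, so only the lists with $\ell\ge1$ need attention. For $\theta=0$, the vector $u_0=\vec0$ is the fixed point of $\Phi^\ell_{0,E,z}$ with $E$ empty, so \eqref{eq:close} holds.

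Assume \eqref{eq:close} for some $\theta<1$, and let $\theta'=\theta+h$. We have $\|u_{\theta'}-u_\theta\|_\infty\le h+\gamma\|u_{\theta'}-u_\theta\|_\infty$, so this distance is at most $\zeta/3$. Thus $u_{\theta'}$ is within $\zeta$ of every list. By Lemma~\ref{lem:bad}, for every $1\le\ell\le L$, fewer than $m_\ell$ rows of $\hP^\ell$ are inaccurate at $u_{\theta'}$.

Fix $1\le\ell<L$. Let $E$ be the set of rows that are inaccurate at $u_{\theta'}$ in at least one of $\hP^\ell,\dots,\hP^L$. Then $|E|\le m_\ell+\dots+m_L\le2m_\ell$. By part 3 of Lemma~\ref{lem:G}, the vectors $G^L(u_{\theta'})$ and $G^\ell(u_{\theta'})$ agree outside $E$. So $u_{\theta'}$ is \emph{exactly} the fixed point of $\Phi^\ell_{\theta',E,z^*}$, where $z^*$ is the restriction of $G^L(u_{\theta'})$ to $E$. Rounding $z^*$ to $\grid^E$ moves the fixed point by a distance $\delta$ with $\delta\le\gamma\max\{h,\delta\}$, so $\delta\le h\le\zeta/3$. The corresponding candidate is a further $\zeta/3$ away at most. This proves \eqref{eq:close} for $\theta'$.

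By \eqref{eq:close} at $\theta=1$, the output $u$ is within $\zeta$ of $\cC_{L-1}$. Since $m_L=1$, every row of $\hP^L$ is accurate at $u$. Part 2 of Lemma~\ref{lem:G} gives the bound on $y$. Finally,
\[
\|u-F(y)\|_\infty\le(1+\gamma)\|u-u_1\|_\infty\le\zeta\le\lambda\nu .\qedhere
\]
\end{proof}

\begin{lemma}[Memory of $\nested$]\label{lem:memory}
$\nested$ makes $L$ passes and uses $\tO(Nn^{1/L}/(\lambda^2\nu))$ bits.
\end{lemma}

\begin{proof}
We have $m_0\ge n$, and for $\ell\ge1$ a candidate is specified by a triple $(\theta,E,z)$. Hence $\log|\cC_\ell|=O(m_\ell\log(N/h))$ for every $\ell\ge0$. Since $m_{\ell-1}/m_\ell=k\le2n^{1/L}$, Lemma~\ref{lem:bad} shows that each pass holds $\tO(Nn^{1/L}/(\lambda^2\nu))$ items. We keep all $L=\tO(1)$ matrices.

The search in a halving stores one bit per pair and examines one test at a time. A test is specified by $\tO(N)$ bits. Its candidate is recomputed from the stored matrices in $\tO(N)$ further bits, without access to the stream or to earlier lists. After squaring both sides, \eqref{eq:halve} can be checked in exact arithmetic.
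\end{proof}

\subsection{Obtaining a Policy}\label{sec:policy}

We apply $\nested$ to the difference between the current values and $v^*$, using exact offsets as in \cite{SWWY18}.

\begin{algorithm}[H]
\caption{Deterministic Variance Reduction: $\refine(v,R,\alpha,L)$}
\begin{algorithmic}[1]
\Require Values with $T(v)\le v\le v^*+R\ones$, where $R>0$, and a factor $\alpha\in(0,1]$
\State Let $\lambda=\alpha/18$ and $\nu=1-\gamma$
\State For $x=(i,a)$ let $c_x=(v_i-r_x-\gamma P_xv)/(2R)$, computed during the first pass of line 4
\State Let $F(y)_i=\min\{1,\ \min_a[c_{(i,a)}+\gamma y_{(i,a)}]\}$
\State $(u,y)=\nested(F,L,\lambda,\nu)$
\State Let $\underline u=(1-2\lambda)u+\lambda u^2-2\lambda\ones$ and $\pi_i\in\argmin_a[c_{(i,a)}+\gamma y_{(i,a)}]$
\State \Return $v'=v-2R\,\underline u$ and $\pi$
\end{algorithmic}
\end{algorithm}

The condition $T(v)\le v$ says that $c\ge0$. Hence $F$ maps into $[0,1]^S$, and it is $\gamma$-Lipschitz.

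\begin{lemma}[Quality of $\refine$]\label{lem:refine}
The output of $\refine$ satisfies $T(v')\le v'\le v_\pi+\alpha R\ones$.
\end{lemma}

\begin{proof}
Fix a row $x=(i,a)$ and abbreviate $\mu=\mu_x(u)$ and $\sigma^2=\sigma_x^2(u)$. Let $Z$ equal $u_j$ with probability $\gamma P_{xj}$ and $0$ with probability $1-\gamma$. Then $\mathbb EZ=\gamma\mu$ and $\Var Z\ge\gamma\sigma^2$. For a quadratic $\chi$ with $\chi(0)=0$,
\begin{equation}\label{eq:quad}
\gamma P_x\chi(u)=\mathbb E\chi(Z)=\chi(\gamma\mu)+\tfrac12\chi''\cdot\Var Z .
\end{equation}
We use the last term to cancel the variance in the error bound of Lemma~\ref{lem:quality}.

\emph{The values.} By Lemma~\ref{lem:quality}, every row satisfies
\[
u_i-\gamma\mu\le c_x+\lambda\gamma\sigma^2+2\lambda\nu .
\]
The function $\phi(t)=(1-2\lambda)t+\lambda t^2$ has slope in $[0,1]$ on $[0,1]$, and the right side above is nonnegative. So the same bound holds for $\phi(u_i)-\phi(\gamma\mu)$. By \eqref{eq:quad},
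\[
\phi(u_i)\le c_x+\gamma P_x\phi(u)+2\lambda\nu .
\]
Since $\underline u=\phi(u)-2\lambda\ones$ and $\nu=1-\gamma$, this reads $\underline u_i\le c_x+\gamma P_x\underline u$. By the definition of $c_x$ it is equivalent to $r_x+\gamma P_xv'\le v_i'$. Hence $T(v')\le v'$.

Lemma~\ref{lem:facts} now gives $v'\ge v^*\ge v-R\ones$, that is, $\underline u\le\frac12\ones$. Since $\phi(t)\ge t-\lambda$, we have $\underline u\ge u-3\lambda\ones$. Therefore $F(y)_i\le u_i+\lambda\le\frac12+4\lambda<1$, so the cap at $1$ in $F(y)$ is not active.

\emph{The policy.} For $x=(i,\pi_i)$ we thus have $F(y)_i=c_x+\gamma y_x$, and Lemma~\ref{lem:quality} gives
\[
u_i-\gamma\mu\ge c_x-\lambda\gamma\sigma^2-2\lambda\nu .
\]
The function $\psi(t)=(1+4\lambda)t-2\lambda t^2$ has slope in $[1,2]$ on $[0,1]$. Since $c_x\ge0$,
\[
\psi(u_i)-\psi(\gamma\mu)\ge c_x-2\lambda\gamma\sigma^2-4\lambda\nu .
\]
By \eqref{eq:quad}, the vector $\overline u=\psi(u)+4\lambda\ones$ satisfies $\overline u_i\ge c_x+\gamma P_x\overline u$. Equivalently, $v''=v-2R\,\overline u$ satisfies $v''\le T_\pi(v'')$, so $v''\le v_\pi$. Since $\psi(t)\le t+2\lambda$, we have $\overline u\le u+6\lambda\ones$. Hence
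\[
v'-v_\pi\le2R(\overline u-\underline u)\le18\lambda R\ones=\alpha R\ones .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:high} and~\ref{thm:few}]
Start from $v=\frac M{1-\gamma}\ones$ and $R=\frac{2M}{1-\gamma}$, which meet the requirement of $\refine$. By Lemmas~\ref{lem:facts} and~\ref{lem:refine}, a call returns
\[
v_\pi\le v^*\le v'\le v_\pi+\alpha R\ones .
\]
So $v'$ and $\pi$ are $\alpha R$-optimal, and $(v',\alpha R)$ is a valid input for another call. By Lemma~\ref{lem:memory}, a call uses $L$ passes and $\tO(Nn^{1/L}/((1-\gamma)\alpha^2))$ bits.

For Theorem~\ref{thm:few}, make one call with $\alpha=\epsilon/R$. For Theorem~\ref{thm:high}, make $\lceil\log_2(R/\epsilon)\rceil$ calls with $\alpha=1/2$ and $L=\lceil\log_2n\rceil$, so that $n^{1/L}\le2$. There are $O(b)$ calls, and each adds to $v$ a vector whose entries have $\tO(1)$ bits. So the values and offsets can be kept exactly.
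\end{proof}

\section{Lower Bound for Deterministic Algorithms}

We now prove Theorem~\ref{thm:lower}. Let $Q$ be the smallest power of two with $Q\ge16L$. Let $D$ and $t$ be the largest powers of two with $D\le n^{1/L}/4$ and $t\le n/(16L)$. Put $w=D/Q$ and $U=2^{w/Q^6}$. If the constant $C$ is large enough, then $w\ge Q^8\log_2N$, and hence
\begin{equation}\label{eq:U}
U\ge N\qquad\text{and}\qquad U^{1/Q}\ge Q^3 .
\end{equation}

\subsection{Two Combinatorial Lemmas}

We identify a word $c\in[Q]^w$ with the set $\{(j,c_j):j\in[w]\}$. This is a subset of size $w$ of $[w]\times[Q]$, which we identify with $[D]$. For $g\in[0,1]^D$, call $c$ \emph{light for $g$} if the mean of $g$ on $c$ is less than its mean on $[D]$ minus $1/Q$.

\begin{lemma}[Code]\label{lem:code}
There is a set $\cW\subseteq[Q]^w$ of at least $NU$ words such that any two share at most $2w/Q$ elements, and for every $g\in[0,1]^D$ fewer than $Q^3/3$ of them are light.
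\end{lemma}

\begin{proof}
Choose words greedily so that any two share at most $(1+Q^{-2})w/Q$ elements. By Hoeffding's inequality, each chosen word excludes at most a fraction $e^{-2w/Q^6}$ of $[Q]^w$. We therefore get at least $U^2\ge NU$ words.

Suppose that $m\ge1$ of them are light for $g$, and let $\bar p\in\R^D$ be the average of the uniform distributions on these words. Then
\[
\|\bar p-\ones/D\|_2^2=\|\bar p\|_2^2-\frac1D\le\frac1D\left(\frac Qm+\frac1{Q^2}\right).
\]
We also have $\langle\ones/D-\bar p,\ g-\frac12\ones\rangle>1/Q$ and $\|g-\frac12\ones\|_2^2\le D/4$. Cauchy--Schwarz gives $4/Q^2<Q/m+1/Q^2$, so $m<Q^3/3$.
\end{proof}

Let $\cP\subseteq\Sigma^m$ for a finite alphabet $\Sigma$. A pair $(X,c)$ with $X\subseteq[m]$ and $c\in\Sigma^X$ is \emph{shattered} by $\cP$ if for every $Y\subseteq X$ some $f\in\cP$ has $\{\xi\in X:f_\xi=c_\xi\}=Y$. The restriction of a shattered pair to a subset of $X$ is shattered.

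\begin{lemma}[Shattering]\label{lem:shatter}
$\cP$ shatters at least $|\cP|$ pairs.
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, a nonempty $\cP$ has one element and shatters the empty pair. For $m\ge1$, split $\cP$ into slices according to the last symbol, and view each slice as a subset of $\Sigma^{m-1}$.

Consider a pair on $[m-1]$ that is shattered by exactly $j\ge1$ slices. If $j=1$, then $\cP$ shatters this pair. If $j\ge2$, then $\cP$ shatters its extension to coordinate $m$ by the symbol of any one of these slices: use that slice when $m\in Y$, and another of them when $m\notin Y$. In both cases we get $j$ pairs shattered by $\cP$, and different pairs on $[m-1]$ give different pairs. By induction the numbers $j$ sum to at least $|\cP|$.
\end{proof}

\subsection{The Hard DMDP}

Take a complete $D$-ary tree of height $L$. Level $\ell$ has $n_\ell=D^{L-\ell}$ nodes, so the leaves are on level $0$. For $\ell\ge1$ we have $n_\ell\le n/(4D)\le t$, and we set
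\[
d_\ell=\log_2(t/n_\ell),\qquad\tau_0=1,\qquad\tau_\ell=\tau_{\ell-1}+d_\ell+2,\qquad\beta=2/Q .
\]
Since $d_\ell\le\log_2n-4$, we have $\tau_L+1\le L\log_2n$. Fix disjoint subsets $\cW_1,\dots,\cW_N$ of $\cW$, each of size $U$.

The DMDP has the following states. Where fewer than $|A|$ actions are described, the remaining actions repeat one of them.
\begin{itemize}
\item There is an absorbing \emph{sink}, and a path $e_{\tau_L}\to\dots\to e_1\to e_0$ with $e_0$ absorbing. The reward is $M$ at $e_0$ and $0$ everywhere else.
\item Each leaf is a state and holds an input bit. It moves to $e_0$ if the bit is $1$, and to the sink otherwise.
\item Each node $\xi$ on a level $\ell\ge1$ is a state with two actions. The first moves to $e_{\tau_\ell-1}$ with probability $\ell\beta$, and to the sink otherwise. The second moves to the top of a private binary tree of depth $d_\ell$, in which the controller chooses which way to descend.
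\item The $t/n_\ell$ bottom states of this private tree have $t|A|/n_\ell$ rows in total. We number these rows and call them the \emph{slots} of $\xi$. Slot $\rho$ holds an input word $c\in\cW_\rho$, read as a set of children of $\xi$, and moves to a uniformly random child in $c$.
\item A \emph{start} state has two actions. The first moves to the root. The second moves to $e_{\tau_L}$ with probability $L\beta+1/4$, and to the sink otherwise.
\end{itemize}
This uses at most $n/4+2Lt+\tau_L+3\le n$ states, and we pad with absorbing states. All probabilities are multiples of $1/w$, so they have at most $\log_2n$ bits.

Define the \emph{signal} of a leaf to be its bit. For any other node $\xi$, define
\begin{equation}\label{eq:signal}
\mathrm{sig}(\xi)=\max\Big\{0,\ \max_{c\text{ in a slot of }\xi}\ \frac1w\sum_{\xi'\in c}\mathrm{sig}(\xi')-\beta\Big\}\in[0,1].
\end{equation}
By induction on $\ell$, the Bellman equation gives, for a node $\xi$ on level $\ell$,
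\begin{equation}\label{eq:value}
v^*_\xi=\frac{\gamma^{\tau_\ell}M}{1-\gamma}\,\big(\ell\beta+\mathrm{sig}(\xi)\big).
\end{equation}

The stream first lists everything that does not depend on the input bits and words. It then has one \emph{segment} for each level, in the order $L,L-1,\dots,0$. Each level $\ell\ge1$ has $U^{t|A|}$ possible inputs.

\subsection{The Adversary}

Fix a deterministic $L$-pass algorithm with $s$ bits of memory, and suppose that
\begin{equation}\label{eq:s}
s\le\frac{t|A|\log_2U}{LQ}.
\end{equation}

\begin{lemma}[One Level per Pass]\label{lem:adv}
For each $0\le\ell\le L$ we can fix the inputs of the levels below $\ell$, and choose families $\cF_\ell,\dots,\cF_L$ of inputs for the other levels, so that the following hold.
\begin{enumerate}
\item All inputs in $\cF_\ell\times\dots\times\cF_L$ lead to the same memory contents after $\ell$ passes.
\item $|\cF_j|\ge2^{-\ell s}U^{t|A|}$ for every $j>\ell$.
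\item There is a vector $g^\ell\in[0,1]^{n_\ell}$ with mean at least $1-5\ell/Q$ and with this property: for every set $Y$ of nodes on level $\ell$, some input in $\cF_\ell$ gives $\mathrm{sig}(\xi)\ge g^\ell_\xi$ for $\xi\in Y$, and signal $0$ to all other nodes on level $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\ell=0$, allow all inputs and take $g^0=\ones$. Now assume the lemma for $\ell-1$ and consider pass $\ell$. It starts from fixed memory contents and reads the segments $L,\dots,\ell$ before the others. For $j=L,\dots,\ell$ in turn, restrict $\cF_j$ to the inputs that produce the most common memory contents at the end of segment $j$. Each family keeps at least a fraction $2^{-s}$ of its members. This gives property 2, and by \eqref{eq:s} it gives
\[
|\cF_\ell|\ge U^{(1-1/Q)t|A|}.
\]

For a slot number $\rho$, project each input in $\cF_\ell$ to the $n_\ell$ words that it places in slot $\rho$. An input is determined by its $t|A|/n_\ell$ projections. So for some $\rho$, the projected family $\cP\subseteq\cW_\rho^{n_\ell}$ has at least $U^{(1-1/Q)n_\ell}$ members.

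Call a word \emph{light at $\xi$} if it is light for the restriction of $g^{\ell-1}$ to the children of $\xi$. We count the pairs $(X,c)$ in which at most $d$ of the words $c_\xi$ are not light at $\xi$. Each node is outside $X$, or carries one of its light words, or carries a word that is not light. By Lemma~\ref{lem:code} this gives at most $Q^3/3+2\le Q^3$ cases per node. By \eqref{eq:U} the count is therefore at most $Q^{3n_\ell}U^d\le U^{n_\ell/Q+d}$. Lemma~\ref{lem:shatter} now shows that $\cP$ shatters a pair with at least $(1-2/Q)n_\ell$ words that are not light. Restricting to these words, we obtain a shattered pair $(X,c)$ with $|X|\ge(1-2/Q)n_\ell$ and no light word.

Apply property 3 on level $\ell-1$ to the set $\bigcup_{\xi\in X}c_\xi$, where $c_\xi$ is read as a set of children of $\xi$. Fix the input of level $\ell-1$ to the member of $\cF_{\ell-1}$ that it provides. The rest of pass $\ell$ now reads only fixed segments, so property 1 holds.

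Let $\bar g_\xi$ be the mean of $g^{\ell-1}$ over the children of $\xi$. For any input in $\cF_\ell$, \eqref{eq:signal} leaves three cases for a node $\xi$ on level $\ell$.
\begin{itemize}
\item If $\xi\notin X$, all its children have signal $0$, so $\mathrm{sig}(\xi)=0$.
\item If $\xi\in X$ and slot $\rho$ holds $c_\xi$, then $\mathrm{sig}(\xi)\ge\bar g_\xi-1/Q-\beta=\bar g_\xi-3/Q$.
\item If $\xi\in X$ and slot $\rho$ holds another word, then no slot holds $c_\xi$, because different slots draw on disjoint sets of words. Only the children in $c_\xi$ can have nonzero signal, and every slot contains at most $\beta w$ of them. So $\mathrm{sig}(\xi)=0$.
\end{itemize}
Set $g^\ell_\xi=\max\{0,\bar g_\xi-3/Q\}$ for $\xi\in X$, and $g^\ell_\xi=0$ otherwise. The mean of $g^\ell$ is at least the mean of $g^{\ell-1}$ minus $5/Q$. Given $Y$, shattering provides an input in $\cF_\ell$ for which the second case occurs exactly on $Y\cap X$. This proves property 3.
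\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:adv} with $\ell=L$. It gives two inputs with the same final memory, one with signal $0$ at the root and one with signal at least $1-5L/Q\ge1/2$. The assumption on $\gamma$ gives
\[
\gamma^{\tau_L+1}\ge1-(1-\gamma)L\log_2n\ge1/2 .
\]
By \eqref{eq:value}, each action at the start state loses at least $M/(8(1-\gamma))>\epsilon$ on one of the two inputs. The optimal values of the root differ by at least $M/(4(1-\gamma))>2\epsilon$. So no policy and no value vector is $\epsilon$-optimal for both inputs. A correct algorithm must therefore violate \eqref{eq:s}, and
\[
s>\frac{t|A|D}{LQ^8}=\Omega\left(\frac{n^{1+1/L}|A|}{L^{10}}\right).\qedhere
\]
\end{proof}

\section{Finite Horizon MDPs and Stochastic Games}

A finite horizon MDP uses the same transition probabilities for $H$ undiscounted steps. Backward induction solves it in $H$ passes. Assume that $\log_2H\le b$ and $\epsilon\le MH$.

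\begin{corollary}[Finite Horizon]
A deterministic algorithm computes an $\epsilon$-optimal non-stationary policy with $O(\log(|S|H)\log(2MH/\epsilon))$ passes and $\tO(|S||A|H^2)$ bits of memory.
\end{corollary}

\begin{proof}
Let $1/(1-\gamma)$ be the power of two in $[2H,4H)$, so that $\gamma^H\ge1/2$. Form a DMDP on the states $(i,\tau)$ with $0\le\tau<H$, in which each step advances $\tau$ and the last step leads to a sink with no reward. Give action $a$ at $(i,\tau)$ the reward $\gamma^{-\tau}r_a(i)$. The discounted value of any policy at $(i,\tau)$ is then $\gamma^{-\tau}\in[1,2]$ times its finite horizon value. Rounding the rewards to within $\epsilon/(4H)$ changes each value by at most $\epsilon/4$. The new stream is generated by copying each entry once for each $\tau$. Apply Theorem~\ref{thm:high} with accuracy $\epsilon/2$.
\end{proof}

In a zero-sum stochastic game \cite{Sha53}, a row consists of a state and a pair of actions. The value vector solves $v^*=\Psi(Pv^*)$, where $\Psi(y)_i$ is the value of the matrix game with entries $r_x+\gamma y_x$ over the rows $x$ of state $i$. Sections~\ref{sec:compress}--\ref{sec:nested} did not use the form of the value operator, so they apply unchanged.

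\begin{corollary}[Stochastic Games]
For a discounted zero-sum stochastic game with $N$ rows, a deterministic algorithm computes the value vector to within $\epsilon$ with $O\big(\log|S|\log\frac{2M}{(1-\gamma)\epsilon}\big)$ passes and $\tO(N/(1-\gamma)^2)$ bits of memory.
\end{corollary}

\begin{proof}
The map $\Psi$ is $\gamma$-Lipschitz, and it can be approximated in $\tO(N)$ space by searching over a grid of mixed strategies. Given $v$ with $\|v-v^*\|_\infty\le R$, compute $Pv$ in the first pass, and let $F(y)$ be the vector
\[
\tfrac12\ones+\frac{\Psi\big(Pv+R(2y-\ones)\big)-v}{2R}
\]
with its entries clipped to $[0,1]$. Then $F$ is $\gamma$-Lipschitz, and $u^*=\frac12\ones+(v^*-v)/(2R)$ satisfies $u^*=F(Pu^*)$. Run $\nested$ with $L=\lceil\log_2n\rceil$, $\lambda=(1-\gamma)/12$ and $\nu=1$. Lemma~\ref{lem:quality} gives
\[
\|u-u^*\|_\infty\le\lambda+\gamma\,(2\lambda+\|u-u^*\|_\infty),
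\]
so $\|u-u^*\|_\infty\le1/4$. Hence $v+R(2u-\ones)$ is within $R/2$ of $v^*$. Repeat this, starting from $v=\vec0$ and $R=M/(1-\gamma)$. Lemma~\ref{lem:memory} bounds the memory.
\end{proof}

\section{Summary and Remarks}

The saving in passes achieved by variance reduction does not depend on randomness. Logarithmically many deterministic passes can replace one round of sampling. With $L$ passes the memory grows by a factor $|S|^{1/L}$, and this growth is unavoidable.

We leave two questions open. The first is whether Theorem~\ref{thm:high} can be achieved in polynomial time. The only exponential step in $\refine$ is the search in \eqref{eq:halve}. It asks for one ordering that passes all tests, and each test can be checked in time polynomial in $N$, $b$ and $1/(1-\gamma)$. If $\mathsf P=\mathsf{NP}$, the search can be done in time polynomial in these parameters, so ruling out such an algorithm would separate the two classes. The second question is whether the factors $\log|S|$ and $\log(1/\epsilon)$ in Theorem~\ref{thm:high} must multiply. Our lower bound is proved at coarse accuracy and does not exclude their sum.

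\noindent\textbf{Correction to an attribution in Section 2.} The deterministic coloring results \cite{ACK22} are due to Assadi, Chen and Sun. The one-pass randomized algorithm with which they are compared is due to Assadi, Chen and Khanna (Sublinear algorithms for $(\Delta+1)$ vertex coloring, SODA 2019).

\end{document}
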